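# Convergence of the Mann–Toeplitz iteration without an ergodic lemma

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the strong convergence theorems of Marino, Cianciaruso and Hussain for the Mann–Toeplitz iteration of a nonspreading mapping with a fixed point in a real Hilbert space. Their ergodic lemma is replaced by an elementary observation: a mean with nonincreasing weights, not concentrated on its first term, can lie near the boundary of a ball containing its terms only if it is close to two consecutive terms. Under their conditions on the matrices and the parameters, the same proof covers every quasi-nonexpansive mapping $T$ with a fixed point for which $I-T$ is demiclosed at zero.

**MSC:** 47J20; 47J25; 47H09

**Keywords:** variational inequality; nonspreading mapping; quasi-nonexpansive mapping; Mann iteration; Toeplitz matrix

## 1 Introduction and results

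All proofs are collected in Section 2.

Let $H$ be a real Hilbert space and let $f:H\to H$ be a $\rho$-contraction, $0\le\rho<1$. We consider mappings $T:H\to H$ with the following properties:

- (Q) $\operatorname{Fix}(T)\ne\emptyset$, and $\|Tx-p\|\le\|x-p\|$ for all $x\in H$ and $p\in \operatorname{Fix}(T)$ (*quasi-nonexpansiveness*);
- (D) if $z_n\rightharpoonup w$ and $z_n-Tz_n\to0$, then $Tw=w$ (*demiclosedness of $I-T$ at zero*).

By (Q), the set $\operatorname{Fix}(T)=\bigcap_{x\in H}\{p:\|Tx-p\|\le\|x-p\|\}$ is an intersection of closed half-spaces, so it is closed and convex. If $P$ is the metric projection onto it, the fixed point $x^*$ of the contraction $Pf$ is the unique solution in $\operatorname{Fix}(T)$ of the variational inequality

$$\langle (I-f)x^*,w-x^*\rangle\ge0,\quad\forall w\in \operatorname{Fix}(T).\tag{1.1}$$

Marino, Cianciaruso and Hussain [1] approximated $x^*$ when $T$ is *nonspreading* in the sense of Kohsaka and Takahashi [2], that is,

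$$\|Tx-Ty\|^2\le\|x-y\|^2+2\langle x-Tx,y-Ty\rangle,\quad\forall x,y\in H.\tag{1.2}$$

The existence of a fixed point is tacitly assumed in [1], and without it (1.1) has no solution. A nonspreading mapping with a fixed point is known to satisfy (Q) and (D) [3]; we repeat the short verification in Lemma 2.1.

The method of [1] averages the powers of $T$ by a *triangular-Toeplitz matrix* $(b_{n,k})$, defined by the conditions

- (h0) $b_{n,k}\ge0$;
- (h1) $b_{n,1}\ge b_{n,2}\ge\dots\ge b_{n,n}$, and $b_{n,k}=0$ for $k>n$;
- (h2) $\sum_{k=1}^n b_{n,k}=1$;
- (h3) $\lim_n b_{n,k}=0$ for each $k$.

In place of (h3) we only need the weaker condition

- (h3′) $\limsup_n b_{n,1}<1$.

Our main tool is a statement about finitely many vectors, in which no mapping appears.

**Lemma 1.1** *Let $z_1,\dots,z_n\in H$ have norm at most $r$. Let $1>b_1\ge\dots\ge b_n\ge0$ with $\sum_{k=1}^n b_k=1$, and put $y=\sum_{k=1}^n b_kz_k$. Then for some $k<n$,*

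$$\|z_k-y\|^2+\|z_{k+1}-y\|^2\le\frac{2}{1-b_1}\bigl(r^2-\|y\|^2\bigr).$$

Let $\mathfrak M$ be the class of matrices used by Mann [4]: lower triangular, with nonnegative entries and row sums equal to $1$. For $(a_{n,k})\in\mathfrak M$, $\mu_n>0$ and $x_1\in H$, the *Mann–Toeplitz iteration* of [1] is

$$v_n=\sum_{k=1}^n a_{n,k}x_k,\qquad y_n=\sum_{k=1}^{n}b_{n,k}T^{k-1}v_n,\qquad x_{n+1}=\mu_nf(y_n)+(1-\mu_n)y_n.\tag{1.3}$$

Its last step is a viscosity step of the kind introduced by Moudafi [5].

The use of means of powers in nonlinear iterations goes back to Baillon's ergodic theorem [6]. Shimizu and Takahashi [7] combined such means with Halpern's method for nonexpansive mappings. Kurokawa and Takahashi [8] did so for nonspreading mappings, and Osilike and Isiogugu [9] treated a larger class.

The proofs in this line of work, including that of [1], rest on an ergodic lemma: *every weak cluster point of the means is a fixed point*. For nonspreading mappings one proves it by summing (1.2) along an orbit and telescoping; see [10, Lemma 4.1] for a recent account. The weights of [1] require, in addition, summation by parts in both the linear and the quadratic terms. Kondo [11] takes the conclusion of the lemma as a hypothesis, called mean-demiclosedness.

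This step can be omitted. If $y_n$ is appreciably closer to $x^*$ than $v_n$ is, the iteration has already made progress. If it is not, Lemma 1.1 shows that $y_n$ is close to both $z$ and $Tz$ for some point $z$ of the orbit of $v_n$, and (D) applies directly.

The idea of examining only the steps that make little progress comes from Maingé [12, 13]; see also Saejung and Yotkaew [14] and Aoyama and Kohsaka [15]. In the fixed point theorems of [13, 15], little progress forces an operator to move its argument only slightly. We do not need $y_n$ to be close to $v_n$: Lemma 1.1 supplies an almost fixed point somewhere along the orbit. This use of Lemma 1.1 is, to our knowledge, the new part of the argument. The boundedness estimate is the usual one, as in [1], and the final recursion is an elementary case of Xu's lemma [16], which we verify directly.

**Theorem 1.2** *Let $T:H\to H$ be a nonspreading mapping with a fixed point or, more generally, a mapping satisfying (Q) and (D). Let $f$ be a $\rho$-contraction, let $(a_{n,k})\in\mathfrak M$, and let $(b_{n,k})$ satisfy (h0)–(h2) and (h3′). Suppose that $\mu_n>0$ and*

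- (h4) $\mu_n\to0$ *and* $\sum_n\mu_n=\infty$;
- (h5) $(1-a_{n,n})/\mu_n\to0$.

*Then the sequences $(x_n)$ and $(v_n)$ in (1.3) converge strongly to the solution $x^*$ of (1.1).*

**Remark 1.3** Theorem 1.2 contains [1, Theorem 1.2], which assumes that $T$ is nonspreading, that (h3) holds, and that $\mu_n<\mu$ for some $\mu<2(1-\rho)/(1+\rho)^2$.

The second theorem of [1] concerns the iteration

$$v_1\in H,\qquad v_{n+1}=\gamma_nv_n+(1-\gamma_n)\bigl(\mu_nf(y_n)+(1-\mu_n)y_n\bigr),\tag{1.4}$$

with $y_n$ as in (1.3). Its hypotheses include (h4), $\sup_n\gamma_n<1$ and $\gamma_n\to0$. The next result contains it and does not require $\gamma_n\to0$.

**Theorem 1.4** *Let $T$, $f$ and $(b_{n,k})$ be as in Theorem 1.2. Suppose that $\gamma_n\in[0,1]$, $\mu_n>0$, $\mu_n\to0$ and $\sum_n(1-\gamma_n)\mu_n=\infty$. Then the sequence $(v_n)$ in (1.4) converges strongly to the solution $x^*$ of (1.1).*

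## 2 Proofs

*Proof of Lemma 1.1* Put $d_k=\|z_k-y\|^2$. Expanding the squares gives

$$\sum_{k=1}^n b_kd_k=\sum_{k=1}^n b_k\|z_k\|^2-\|y\|^2\le r^2-\|y\|^2.$$

Since $b_2+\dots+b_n=1-b_1$ and $b_{k+1}\le b_k$,

$$(1-b_1)\min_{k<n}(d_k+d_{k+1})\le\sum_{k=1}^{n-1}b_{k+1}(d_k+d_{k+1})\le2\sum_{k=1}^n b_kd_k.$$

The two inequalities together prove the lemma. □

The following known fact is the only place where (1.2) is used.

**Lemma 2.1** [3] *A nonspreading mapping with a fixed point satisfies (Q) and (D).*

*Proof* Taking $y\in\operatorname{Fix}(T)$ in (1.2) gives (Q). If $z_n\rightharpoonup w$ and $z_n-Tz_n\to0$, then $(z_n)$ is bounded, and (1.2) gives

$$\|z_n-Tw\|^2=\|Tz_n-Tw\|^2+o(1)\le\|z_n-w\|^2+o(1).$$

But $\|z_n-Tw\|^2-\|z_n-w\|^2=\|w-Tw\|^2+2\langle z_n-w,w-Tw\rangle\to\|w-Tw\|^2$. Hence $Tw=w$. □

From now on $T$, $f$ and $(b_{n,k})$ are as in Theorem 1.2. The coefficients of every combination in (1.3) and (1.4) add up to $1$, so we may move the origin and assume that $x^*=0$. Set $u=f(0)$, $\tau=1-\rho$ and $t_n=\tau\mu_n$. Then (1.1) reads

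$$\langle u,w\rangle\le0,\quad\forall w\in\operatorname{Fix}(T).\tag{2.1}$$

Moreover, (Q) gives $\|T^kv_n\|\le\|v_n\|$ for all $k\ge0$, and so $\|y_n\|\le\|v_n\|$.

Both theorems follow from one estimate.

**Lemma 2.2** *In (1.3), let $(a_{n,k})\in\mathfrak M$ and $0<\mu_n\to0$. Then all $x_n$, $v_n$, $y_n$ have norm at most some constant $R$, and for each $\varepsilon>0$ we have, for all large $n$,*

$$\|x_{n+1}\|^2\le(1-t_n)\|v_n\|^2+t_n\varepsilon.\tag{2.2}$$

*Proof* Choose $N$ such that $\mu_n\le1$ for $n\ge N$. For these $n$,

$$\|x_{n+1}-\mu_nu\|=\bigl\|(1-\mu_n)y_n+\mu_n\bigl(f(y_n)-f(0)\bigr)\bigr\|\le(1-t_n)\|y_n\|.\tag{2.3}$$

Let $R=\max\{\|x_1\|,\dots,\|x_N\|,\|u\|/\tau\}$. If $x_1,\dots,x_n$ have norm at most $R$, so do $v_n$ and $y_n$. For $n\ge N$, (2.3) then gives $\|x_{n+1}\|\le(1-t_n)R+t_nR=R$. The first assertion follows by induction.

Squaring (2.3) and discarding the term $\mu_n^2\|u\|^2$ on the left, we get

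$$\|x_{n+1}\|^2\le(1-t_n)\|y_n\|^2+2\mu_n\langle u,x_{n+1}\rangle.$$

Suppose that (2.2) fails for infinitely many $n\ge N$, and consider only these indices. For them,

$$(1-t_n)\bigl(\|v_n\|^2-\|y_n\|^2\bigr)+t_n\varepsilon<2\mu_n\langle u,x_{n+1}\rangle.$$

Both terms on the left are nonnegative, and the right side tends to $0$. Therefore

$$\|v_n\|^2-\|y_n\|^2\to0\qquad\text{and}\qquad\langle u,x_{n+1}\rangle>\tau\varepsilon/2.$$

By (h3′), for large $n$ we can apply Lemma 1.1 to $v_n,Tv_n,\dots,T^{n-1}v_n$ with $r=\|v_n\|$, and the factors $2/(1-b_{n,1})$ stay bounded. We obtain points $\zeta_n$ such that

$$\zeta_n-y_n\to0\qquad\text{and}\qquad T\zeta_n-y_n\to0.$$

Also $x_{n+1}-y_n=\mu_n(f(y_n)-y_n)\to0$. Along a subsequence, the bounded sequence $(y_n)$ converges weakly to some $w$, and hence so do $(\zeta_n)$ and $(x_{n+1})$. Then $Tw=w$ by (D), while $\langle u,w\rangle\ge\tau\varepsilon/2>0$. This contradicts (2.1). □

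*Proof of Theorem 1.2* Fix $\varepsilon>0$. By the convexity of $\|\cdot\|^2$ and (h5), for large $n$,

$$\|v_n\|^2\le\|x_n\|^2+(1-a_{n,n})R^2\le\|x_n\|^2+t_n\varepsilon.\tag{2.4}$$

Together with (2.2), this gives an index $m$ such that, for $n\ge m$, we have $t_n\le1$ and

$$\|x_{n+1}\|^2-2\varepsilon\le(1-t_n)\bigl(\|x_n\|^2-2\varepsilon\bigr).$$

Thus $\|x_{n+1}\|^2-2\varepsilon\le R^2\prod_{k=m}^n(1-t_k)$, and the product tends to $0$ because $\sum_k t_k=\infty$. Since $\varepsilon$ is arbitrary, $x_n\to0=x^*$. By (2.4), also $v_n\to0$. □

*Proof of Theorem 1.4* Put $x_1=v_1$ and $x_{n+1}=\mu_nf(y_n)+(1-\mu_n)y_n$, so that $v_{n+1}=\gamma_nv_n+(1-\gamma_n)x_{n+1}$. By induction, $v_n$ is a convex combination of $x_1,\dots,x_n$, so Lemma 2.2 applies. Fix $\varepsilon>0$. By the convexity of $\|\cdot\|^2$ and (2.2), for large $n$,

$$\|v_{n+1}\|^2-\varepsilon\le\bigl(1-(1-\gamma_n)t_n\bigr)\bigl(\|v_n\|^2-\varepsilon\bigr).$$

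Since $\sum_n(1-\gamma_n)t_n=\infty$, iterating as above gives $\limsup_n\|v_n\|^2\le\varepsilon$. Hence $v_n\to0=x^*$. □

**Remark 2.3** The ergodic lemma is not hidden in this proof, since it is false under (Q) and (D) alone. Regard $\mathbb C$ as a real Hilbert space, let $\omega=e^{2\pi i/3}$, and put

$$Tz=\begin{cases}\omega|z|,&\operatorname{Re}z\ge0,\\ |z|,&\operatorname{Re}z<0.\end{cases}$$

Then $|Tz|=|z|$, and comparing real parts gives $|z-Tz|\ge|z|/2$. Hence $\operatorname{Fix}(T)=\{0\}$, properties (Q) and (D) hold, and Theorems 1.2 and 1.4 apply to $T$. Yet the orbit of $1$ is $1,\omega,1,\omega,\dots$, and its Cesàro means converge to $(1+\omega)/2$, which is not a fixed point.

## References

1. Marino, G, Cianciaruso, F, Hussain, N: Ergodic approximations via matrix regularization approach. *Fixed Point Theory Appl.* **2015**, 73 (2015)
2. Kohsaka, F, Takahashi, W: Fixed point theorems for a class of nonlinear mappings related to maximal monotone operators in Banach spaces. *Arch. Math. (Basel)* **91**, 166-177 (2008)
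3. Iemoto, S, Takahashi, W: Approximating common fixed points of nonexpansive mappings and nonspreading mappings in a Hilbert space. *Nonlinear Anal.* **71**, e2082-e2089 (2009)
4. Mann, WR: Mean value methods in iteration. *Proc. Am. Math. Soc.* **4**, 506-510 (1953)
5. Moudafi, A: Viscosity approximation methods for fixed-points problems. *J. Math. Anal. Appl.* **241**, 46-55 (2000)
6. Baillon, JB: Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert. *C. R. Acad. Sci. Paris Sér. A-B* **280**, 1511-1514 (1975)
7. Shimizu, T, Takahashi, W: Strong convergence to common fixed points of families of nonexpansive mappings. *J. Math. Anal. Appl.* **211**, 71-83 (1997)
8. Kurokawa, Y, Takahashi, W: Weak and strong convergence theorems for nonspreading mappings in Hilbert spaces. *Nonlinear Anal.* **73**, 1562-1568 (2010)
9. Osilike, MO, Isiogugu, FO: Weak and strong convergence theorems for nonspreading-type mappings in Hilbert spaces. *Nonlinear Anal.* **74**, 1814-1822 (2011)
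10. Aoyama, K, Toyoda, M: Mean convergence theorems with respect to attractive points in a Hilbert space. arXiv:2205.11045 (2022)
11. Kondo, A: Strong convergence theorems by Martinez-Yanes–Xu projection method for mean-demiclosed mappings in Hilbert spaces. *Rend. Mat. Appl. (7)* **44**, 27-51 (2023)
12. Maingé, PE: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. *Set-Valued Anal.* **16**, 899-912 (2008)
13. Maingé, PE: The viscosity approximation process for quasi-nonexpansive mappings in Hilbert spaces. *Comput. Math. Appl.* **59**, 74-79 (2010)
14. Saejung, S, Yotkaew, P: Approximation of zeros of inverse strongly monotone operators in Banach spaces. *Nonlinear Anal.* **75**, 742-750 (2012)
15. Aoyama, K, Kohsaka, F: Viscosity approximation process for a sequence of quasinonexpansive mappings. *Fixed Point Theory Appl.* **2014**, 17 (2014)
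16. Xu, HK: An iterative approach to quadratic optimization. *J. Optim. Theory Appl.* **116**, 659-678 (2003)
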